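\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Pdata}{p_{\mathsf{data}}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}

\title{The Limit of Accelerating Score-Based Diffusion Models\\ with High-Order Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most training-free samplers for diffusion models are \emph{linear}: every iterate is a preset linear combination of Gaussian vectors and earlier score evaluations. This class contains DDPM, DDIM, and their Runge--Kutta, multistep and predictor--corrector accelerations. We determine its high-accuracy complexity in Hellinger distance, up to logarithmic factors, assuming only a second moment bound and $\ell_2$-accurate scores. First, we construct a stochastic linear sampler that reaches accuracy $\varepsilon$ in dimension $d$ with $d\,\mathrm{polylog}(d/\varepsilon)$ evaluations. It needs no Jacobian assumption and no rejection step. Earlier guarantees for linear samplers under these assumptions were polynomial in $1/\varepsilon$. Second, we prove that high accuracy requires nearly $d$ evaluations from every nondegenerate linear sampler, of any order and on any schedule, even if it may amplify the score error by an arbitrary polynomial in $d$. Adaptive samplers meet the same guarantee with $\widetilde O(\sqrt d)$ evaluations, so there is a quadratic gap between the two kinds of acceleration.
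\end{abstract}

\tableofcontents

\section{Introduction}

Generating one sample from a diffusion model \citep{ho2020,song2021} takes many evaluations of a large network. The usual way to reduce this number without retraining is to use a better numerical solver. This paper identifies how much can be gained in that way.

\subsection{Score-based diffusion models and their solvers}

A diffusion model learns the score functions of the data at a range of Gaussian noise levels. It then removes noise by discretizing a differential equation driven by these scores. The solvers in use are of two types.
\begin{itemize}
\item \emph{Deterministic solvers} follow the probability flow ODE. Examples are DDIM \citep{ddim}, DPM-Solver \citep{lu2022} and UniPC \citep{zhao2023}.
\item \emph{Stochastic solvers} also inject noise along the way. Examples are DDPM \citep{ho2020}, the sampler of \citet{karras2022}, Restart \citep{xu2023} and SA-Solver \citep{xue2023}.
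\end{itemize}
When run on a preset schedule and without thresholding, all of these only add up Gaussian vectors and score evaluations, with scalar weights chosen in advance. We call such samplers \emph{linear}.

\subsection{Convergence theory and acceleration}

The theory has advanced along two routes. We suppress logarithmic factors.
\begin{itemize}
\item \emph{Linear samplers.} \citet{li2024} proved that a deterministic solver can converge at rate $1/T^2$ in $T$ steps, given accurate scores and Jacobians, and that a stochastic solver can converge at rate $1/T$, given accurate scores alone. They asked for the right dependence on $d$, and for the amount of acceleration available from stochastic solvers of higher order. Later stochastic guarantees have complexity $d^{3/2}/\varepsilon$ \citep{wu2024}, $d/\varepsilon$ \citep{liyan} and $d^{5/4}/\sqrt\varepsilon$ \citep{licai}, and a recent preprint obtains second order with linear dependence on $d$ \citep{second}. Higher orders have required more than $\ell_2$ accuracy. \citet{li2025} obtain $d^{1+2/K}\varepsilon^{-1/K}$ for each fixed $K$ with accurate Jacobians, and \citet{gatmiry} obtain $\mathrm{polylog}(1/\varepsilon)$ with sub-exponential score errors.

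\item \emph{Samplers that make decisions from the scores.} Using rejection sampling, \citet{fors} obtain $d\,\mathrm{polylog}(1/\varepsilon)$ from $\ell_2$-accurate scores. With adaptive step sizes as well, \citet{settle} and \citet{wang} reach $\sqrt d\,\mathrm{polylog}(1/\varepsilon)$, at the price of multiplying the score error by $d^{1/4}$. This matches the lower bound of \citet{xun}.
\end{itemize}

\paragraph{The limit of solver design?} The known guarantees for linear samplers thus fall behind in both $\varepsilon$ and $d$. General lower bounds do not explain either gap. They show that a sampler which multiplies the score error by $\Gamma$ needs about $\sqrt d+d/\Gamma^2$ evaluations \citep{settle,wang}, and this is only $\sqrt d$ once $\Gamma\ge d^{1/4}$. We are led to the following question.
\begin{quote}
\emph{With the best possible order, schedule and noise injection, how fast can a linear sampler be?}
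\end{quote}

\subsection{Our contributions}

We show that at high accuracy the gap in $\varepsilon$ can be closed and the gap in $d$ cannot.
\begin{itemize}
\item We give a stochastic linear sampler with Hellinger error $\varepsilon+\widetilde O(\esc)$ after $d\,\mathrm{polylog}(d/\varepsilon)$ evaluations, where $\esc$ is the $\ell_2$ score error (Theorem~\ref{thm:upper}). To our knowledge, no linear sampler of order above two was known under these assumptions.

\item We prove that a linear sampler with Hellinger error at most $\varepsilon+\mathrm{poly}(d)\,\esc$ needs $\widetilde\Omega(d)$ evaluations when $\varepsilon=e^{-2\log^2d}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor}). The coefficients are arbitrary, subject to a mild nondegeneracy condition. For total variation guarantees we obtain $\widetilde\Omega(d^{3/4})$. Both bounds are polynomially larger than the cost of adaptive sampling.
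\end{itemize}

\subsection{Other related works}

\paragraph{Ingredients of the sampler.} Picard iteration on interpolation nodes was used for sampling by \citet{lee2018}, and for diffusion models by \citet{li2025}, \citet{gatmiry} and \citet{weihuang}. Alternating ODE steps with forward noise appears in \citet{karras2022} and \citet{xu2023}. Adding noise just before a score evaluation is the idea behind the stochastic sampler of \citet{li2024}. Closest to our construction, \citet{wang} perturb the nodes of a high-order predictor by Gaussian noise, and fit polynomials along Gaussian directions to test the posterior covariance. They correct the predictor by rejection sampling. We instead cancel the perturbation by interpolation, in the manner of Richardson extrapolation.

\paragraph{Lower bounds.} \citet{jiao2025} and \citet{jiao2026} prove lower bounds for particular solvers on Gaussian targets. Our hard instances use random codebooks with a narrow transition window, as introduced in this setting by \citet{xun}. The rarity of partly decoded points inside the window underlies the bounds of \citet{settle} and \citet{wang}. \citet{kou} use products of codebooks to bound parallel rounds. The new step here is to couple $r$ codebooks by a parity constraint. For linear samplers this raises the known error amplification $\sqrt{d/T}$ to the $r$-th power, up to a fixed polynomial factor and logarithms.

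\subsection{Notation}

The Hellinger distance is defined by $\Hel^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Total variation distance and Kullback--Leibler divergence are written $\TV$ and $\KL$. We use $\|\cdot\|$ for Euclidean and operator norms. The symbols $c,C$ denote positive universal constants, $f\lesssim g$ means $f\le Cg$, and tildes hide logarithmic factors.

\section{Problem settings}

\subsection{Model and sampling process}

\paragraph{Forward process and scores.} Let $X_0\sim\Pdata$ in $\R^d$, and let $W\sim\mathcal N(0,I_d)$ be independent of it. For $v>0$, let $q_v$ be the density of $X_0+\sqrt v\,W$ and let $s_v^\star=\nabla\log q_v$. A sampler has access to estimates $s_v(x)$, jointly measurable in $(v,x)$. Its goal is to sample from $q_\delta$ for a given early stopping level $\delta\in(0,1)$.

\paragraph{Data generation process.} We study the following class.

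\begin{definition}[Linear sampler]\label{def:linear}
A linear sampler with $T$ evaluations is specified by levels $v_1,\dots,v_T>0$ and finitely many real coefficients $a_{t,l},b_{t,i}$. It draws independent $Z_1,Z_2,\ldots\sim\mathcal N(0,I_d)$, computes
\begin{equation}\label{eq:linear}
Y_t=\sum_l a_{t,l}Z_l+\sum_{i<t}b_{t,i}\,s_{v_i}(Y_i),\qquad t=1,\dots,T+1,
\end{equation}
and outputs $Y_{T+1}$, whose law we denote by $p_Y$. The levels and coefficients may depend on $d$, $\delta$ and the desired accuracy, but not on $\Pdata$ or $s$. They may be random, independently of the $Z_l$. We set $v_{T+1}=\delta$, and $b_{t,i}=0$ for $i\ge t$.
\end{definition}

Levels may repeat and need not decrease. Any recursion that also uses earlier iterates, noise predictions or data predictions with scalar weights can be expanded into the form \eqref{eq:linear}. The variance-preserving process $\sqrt{\overline\alpha}X_0+\sqrt{1-\overline\alpha}\,W$ differs from ours by a known rescaling, so it gives the same class. In particular, both samplers of \citet{li2024} are linear.

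\subsection{Assumptions}

\begin{assumption}\label{as:data}
The data satisfy $\E\|X_0\|^2\le d$.
\end{assumption}

\begin{assumption}\label{as:score}
For every $v>0$, the error $e(v)^2\coloneqq v\,\E_{X\sim q_v}\|s_v(X)-s_v^\star(X)\|^2$ is at most $\esc^2$.
\end{assumption}

The first assumption is a normalization of the second moment. In the second, $e(v)^2$ is the excess loss of the noise predictor. The lower bound uses one further condition, which concerns the sampler.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
No two evaluations have both the same level and the same coefficients in \eqref{eq:linear}. For each $i\le T$ some $b_{t,i}$ is nonzero, and the smallest such index $t=t(i)$ satisfies
\[
|b_{t(i),i}|\ge\sqrt{v_i\,v_{t(i)}}\,/B,
\]
where $B\ge1$ is a parameter. For random coefficients, this is required with probability at least $3/4$.
\end{assumption}

Repeated evaluations can be merged and unused ones removed, so only the displayed inequality is a restriction. In a typical solver the ratio $|b_{t(i),i}|/\sqrt{v_iv_{t(i)}}$ is comparable to the relative step size, and $B$ is polynomial in $T$. We impose no upper bound on any coefficient, and no consistency or stability condition.

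\section{Algorithm and main theory}

\subsection{A stochastic solver with exponential convergence}

Given $\varepsilon\in(0,1)$, let $L$ be the smallest even integer above $C_0\log\frac{2d}{\delta\varepsilon}$, and set
\[
D=d+L,\qquad \rho=\frac{c_1}{\sqrt{DL}},\qquad h=\frac{c_2}{DL^2},\qquad N=\lceil L/h\rceil,\qquad \nu_n=\delta(1-h)^{-n}.
\]
The universal constants are chosen in order: $c_1$ small, then $c_2$ small, then $C_0$ large. Let $u_j=(1+\cos\phi_j)/2$, with $\phi_j=(2j-1)\pi/(2L)$ and $1\le j\le L$, be the Chebyshev nodes in $[0,1]$. Let $\ell_1,\dots,\ell_L$ be their Lagrange polynomials. With $u_0=1$, define
\[
\omega_l=\ell_l(1/2),\qquad w_{ij}=\int_0^{u_i}\ell_j(u)\,\mathrm du\qquad(0\le i\le L,\ 1\le j,l\le L).
\]

The sampler draws $U_N\sim\mathcal N(0,\nu_NI_d)$ and runs stages $n=N,\dots,1$. In stage $n$, write $\nu=\nu_n$, draw fresh standard Gaussian vectors $G_1,\dots,G_L,Z$, and set $x_i^0=U_n$ for all $i$. For $m=1,\dots,L$, perform the sweep
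\begin{subequations}\label{eq:sampler}
\begin{align}
f_j^m&=\sum_{l=1}^L\omega_l\,s_{\nu(1-2hu_j)}\big(x_j^{m-1}+(2u_l-1)\rho\sqrt\nu\,G_m\big),&&1\le j\le L,\label{eq:dither}\\
x_i^m&=U_n+h\nu\sum_{j=1}^Lw_{ij}f_j^m,&&0\le i\le L.\label{eq:picard}
\end{align}
The stage ends with
\begin{equation}\label{eq:renoise}
U_{n-1}=x_0^L+\sqrt{h\nu}\,Z.
\end{equation}
\end{subequations}
The output is $U_0$. This is a linear sampler with $T=NL^3$ evaluations.

\paragraph{Theoretical guarantees.}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:data} and~\ref{as:score}, the sampler \eqref{eq:sampler} uses $T\le C_1(d+L)L^6$ evaluations and satisfies
\[
\TV(q_\delta,p_Y)\le\Hel(q_\delta,p_Y)\le\varepsilon+C_1L^3\Big(\frac1T\sum_{t=1}^Te(v_t)^2\Big)^{1/2}\le\varepsilon+C_1L^3\esc,
\]
where $C_1$ is a universal constant. It obeys Assumption~\ref{as:nondeg} with $B=C_1(d+L)L^6$.
\end{theorem}

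\begin{itemize}
\item \emph{Iteration complexity.} For fixed $d$ and $\delta$, the discretization error decays as $\exp(-\Omega(T^{1/7}))$, faster than every power of $T$. The rejection sampler of \citet{fors} has fewer logarithmic factors. Theorem~\ref{thm:upper} shows that the same kind of convergence is available from a discretization scheme alone.
\item \emph{Stability.} Only the average $\ell_2$ error under the forward marginals enters. The estimates may be discontinuous and unbounded, and nothing is assumed about their Jacobians.
\end{itemize}

\paragraph{Interpretation via interpolation in the noise amplitude.} The sweeps solve the probability flow ODE from level $\nu$ to level $(1-2h)\nu$, and \eqref{eq:renoise} returns to level $(1-h)\nu$. A high-order method must evaluate the score at points computed from earlier estimates. A small error can squeeze these points onto a null set, where $\ell_2$ accuracy says nothing. Adding noise before each evaluation prevents this, but it perturbs the answer and limits the order.

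In \eqref{eq:dither}, one Gaussian direction is used with $L$ different nonzero amplitudes. Each evaluation point is well spread, so the $\ell_2$ guarantee applies to it. The weights $\omega_l$ then interpolate the answers to amplitude zero, which removes the perturbation up to an exponentially small remainder.

\subsection{A lower bound for all linear samplers}

\paragraph{Theoretical guarantees.}
\begin{theorem}\label{thm:lower}
There is a universal constant $C_2$ with the following property. Let $d\ge2$, $\delta\le1/40$ and $T\ge\sqrt d$, and let $r\ge1$ be an integer such that
\[
\zeta\coloneqq C_2\,\frac{r^2\,T\log^{3/2}d}{d}\le1.
\]
For every linear sampler with at most $T$ evaluations that obeys Assumption~\ref{as:nondeg}, there are a target and score estimates obeying Assumptions~\ref{as:data} and~\ref{as:score} for which $\TV(q_\delta,p_Y)\ge d^{-r}$ and
\[
\esc\le d^2B\,\min\Big\{\zeta^{r/2}\,\Hel(q_\delta,p_Y),\ \big(\zeta^2\sqrt d\,\big)^{r/2}\,\TV(q_\delta,p_Y)\Big\}.
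\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$, $\delta\le1/40$, $\Gamma\ge1$, and $\varepsilon\le d^{-r}/2$ for an integer $r\ge1$. Suppose a linear sampler with $T$ evaluations obeys Assumption~\ref{as:nondeg} and guarantees
\begin{equation}\label{eq:guarantee}
\Hel(q_\delta,p_Y)\le\varepsilon+\Gamma\esc
\end{equation}
whenever Assumptions~\ref{as:data} and~\ref{as:score} hold. Then
\[
\max\{T,\sqrt d\}\gtrsim\frac{d\,(d^2B\Gamma)^{-2/r}}{r^2\log^{3/2}d}.
\]
If \eqref{eq:guarantee} holds only with $\TV$ in place of $\Hel$, the numerator becomes $d^{3/4}(d^2B\Gamma)^{-1/r}$.
\end{corollary}

\begin{proof}
Define $\zeta$ using $\max\{T,\sqrt d\}$. Both claims are immediate if $\zeta>1$. Otherwise the instance of Theorem~\ref{thm:lower} has $\Hel\ge\TV\ge2\varepsilon$. Hence $\Hel/2\le\Gamma\esc\le d^2B\Gamma\zeta^{r/2}\Hel$, which gives $\zeta\ge\frac14(d^2B\Gamma)^{-2/r}$. For $\TV$, the same argument bounds $\zeta^2\sqrt d$ from below.
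\end{proof}

\begin{itemize}
\item \emph{Optimality.} Fix $\delta\le1/40$ and any constant $A\ge2$. Take $B=\Gamma=d^A$, $r=\lceil\log d\rceil$ and $\varepsilon=e^{-2\log^2d}$. For large $d$, the least $T$ for which a linear sampler obeying Assumption~\ref{as:nondeg} achieves \eqref{eq:guarantee} is $\Omega(d/\log^{7/2}d)$ and $O(d\log^{12}d)$. Since $\Hel^2\le\KL$, the lower bound also covers guarantees on $\sqrt{\KL}$, such as Theorem~2 of \citet{li2024}.

\item \emph{Separation from adaptive samplers.} Under Assumptions~\ref{as:data} and~\ref{as:score}, Theorem~1.1 of \citet{settle}, with parameter $\eta=d^{-1/2}$, achieves \eqref{eq:guarantee} with $\Gamma=O(d^{1/4}L^3)$ and $O(\sqrt d\,L^6)$ evaluations. Corollary~\ref{cor} shows that a nondegenerate linear sampler cannot match this result, even in total variation.

\item \emph{Order against dimension.} Suppose solvers of order $K$ achieve \eqref{eq:guarantee} with $T=O_K(d^a\varepsilon^{-1/K})$, and with $B,\Gamma$ bounded by a fixed polynomial in $d$ and $T$. Taking $r=\lceil\sqrt K\rceil$ gives $a\ge1-O(1/\sqrt K)$. Raising the order therefore forces the dimension exponent toward one.
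\end{itemize}

\paragraph{Interpretation via simultaneous decisions.} Split the coordinates into $r$ blocks of dimension $k\approx d/r$. Each block holds a codeword with a sign attached to it. The sign becomes known within a window of noise levels of width about $k^{-1/2}$. Even inside this window, a block is partly decided with probability only about $k^{-1/2}$.

We place the window where the sampler makes about $n=T/\sqrt k$ evaluations. A linear sampler treats independent blocks independently and identically. So, with probability about $n^{-r}$, all $r$ blocks decide at the same evaluation. On this event the sampler cannot notice a constraint on the product of the signs until it has violated it. Hiding the constraint up to that moment costs a squared score error of about $k^{-r/2}$. The ratio of cost to failure probability is $(T/k)^r$. An adaptive sampler avoids the problem by slowing down as each block decides.

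\section{Discussion}

For high accuracy in Hellinger distance with $\ell_2$-accurate scores, the complexity of nondegenerate linear samplers is $\widetilde\Theta(d)$. In this regime, this answers the questions of \citet{li2024} about higher-order stochastic solvers and dimension dependence. High order can make the dependence on accuracy polylogarithmic. A polynomial saving in dimension requires an update rule outside this class.

Several cases remain open. In total variation, our bounds leave the dimension exponent between $3/4$ and $1$. The lower bound does not address constant accuracy or scores known to be exact. It also uses errors that are polynomially large on rare sets, and does not cover nonlinear safeguards such as thresholding. Finally, we have not optimized the logarithmic factors in Theorem~\ref{thm:upper}, and make no claim about the practical performance of the sampler.

\appendix

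\section{Preliminaries}

\paragraph{Hellinger distance.} The distance $\Hel$ is a metric and does not increase under Markov kernels. For every event $\mathcal A$,
\begin{equation}\label{eq:hel}
\TV\le\Hel,\qquad\Hel^2\le\min\{2\TV,\KL\},\qquad\big|\sqrt{P(\mathcal A)}-\sqrt{Q(\mathcal A)}\big|\le\Hel(P,Q).
\end{equation}

\paragraph{The probability flow.} Suppose a weakly continuous curve of probability measures solves a continuity equation whose velocity is smooth and integrable against the curve. Then the flow of that velocity exists for almost every starting point and transports the measures \citep[Proposition~8.1.8]{ags}. Here $\partial_vq_v=\frac12\nabla\cdot(q_vs_v^\star)$ and $\E_{q_v}\|s_v^\star\|^2\le d/v$. Hence the ODE $\mathrm dx/\mathrm dv=-\frac12s_v^\star(x)$ carries $q_v$ to $q_{v'}$ for all $v,v'>0$.

\paragraph{Interpolation.} We record some classical properties of Chebyshev nodes.

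\begin{lemma}\label{lem:cheb}
Let $L\ge20$ be even.
\begin{enumerate}
\item[(a)] We have $|2u_l-1|\ge1/L$, $\sum_l\omega_l^2\le2$ and $\sum_jw_{ij}^2\le2$.
\item[(b)] Let $F$ be a vector-valued function, holomorphic on $|u|\le8$, real on the real axis, and bounded in norm by $M$. Then $\|F(u)-\sum_j\ell_j(u)F(u_j)\|\le7^{-L}M$ on $[0,1]$.
\item[(c)] Each of $|\omega_l|$, $w_{0j}$ and $w_{1j}$ is at least $cL^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $L$ is even, $|\cos\phi_l|\ge\sin(\pi/2L)\ge1/L$. Writing $2u-1=\cos\phi$, we have
\[
\ell_j(u)=\frac1L\Big(1+2\sum_{m=1}^{L-1}\cos m\phi_j\cos m\phi\Big).
\]
Discrete orthogonality gives $\sum_j\ell_j(u)^2=L^{-1}(1+2\sum_m\cos^2m\phi)\le2$, which proves (a). Part (b) follows by applying the Lagrange remainder formula to $\langle F,e\rangle$ for real unit vectors $e$, together with Cauchy's bound $\|F^{(L)}\|\le L!\,7^{-L}M$ on $[0,1]$.

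For (c), we have $|\omega_l|=|\tan\phi_l|/L\ge L^{-2}$. Integrating the formula for $\ell_j$ gives
\[
w_{0j}=\frac1L\Big(1-2\sum_{m=1}^{L/2}\frac{\cos2m\phi_j}{4m^2-1}\Big)\ge\frac1{L(L+1)}\ge\frac{0.95}{L^2}.
\]
Finally, $|w_{1j}-w_{0j}|\le\sqrt2\,(1-u_1)\le\sqrt2\,\pi^2/(16L^2)\le0.88/L^2$.
\end{proof}

\section{Analysis for the stochastic solver (proof of Theorem~\ref{thm:upper})}

\subsection{Main steps of the proof}

\paragraph{Preparation.} Steps 1--3 concern a single stage whose input $y$ has the correct law $q_\nu$. Rescaling space leaves the errors $e(\cdot)$ unchanged, so we take $\nu=1$.

Let $\E_y$ denote expectation over $W$ given $X_0+W=y$. We call $y$ \emph{typical} if the first condition below holds. We call $G\in\R^d$ \emph{typical for $y$} if the other two hold, with the convention $0/0=0$:
\begin{equation}\label{eq:typical}
\E_y\,e^{\|W\|^2/4}\le e^D,\qquad\|G\|^2\le4D,\qquad\E_y\exp\Big(\frac{\langle W,G\rangle^2}{4\|W\|^2}\Big)\le e^L.
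\end{equation}
Let $y\sim q_1$, and let $G$ be an independent standard Gaussian vector. By Markov's inequality, the three conditions fail with probabilities at most $e^{-L}$, $e^{-L}$ and $\sqrt2e^{-L}$. The vector $G=0$ is always typical for $y$.

\begin{lemma}\label{lem:analytic}
There is a universal $\gamma>0$ such that, under \eqref{eq:typical}, the map $(z,\lambda,\tau)\mapsto s^\star_{1+\tau}(y+z+\lambda G)$ extends holomorphically to the complex region
\[
\|z\|\le\gamma/\sqrt D,\qquad|\lambda|\le\gamma/\sqrt{DL},\qquad|\tau|\le\gamma/D.
\]
In this region its norm is at most $C\sqrt D$, and its Jacobian in $z$ has norm at most $CD$.
\end{lemma}

The proof is in Appendix~\ref{sec:analytic}. We take $c_1\le\gamma/17$.

Let $E_m^2$ be the sum of $\|s-s^\star\|^2$ over the $L^2$ evaluations in sweep $m$. Let $\mathcal G_m$ be the event that $y$ is typical and that, for every $m'\le m$, the vector $G_{m'}$ is typical for $y$ and $E_{m'}^2\le D$. This event is determined by $y,G_1,\dots,G_m$. The stage is \emph{good} if $\mathcal G_L$ holds.

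\paragraph{Step 1: comparing the sweeps with the exact flow.} Let $y$ be typical, and let $x(u)$ solve
\[
x'(u)=hF(u),\qquad F(u)\coloneqq s^\star_{1-2hu}(x(u)),\qquad x(0)=y.
\]
This is the probability flow, and $\Phi(y)\coloneqq x(1)$ is its value at level $1-2h$. Since $hD\le c_2$, Lemma~\ref{lem:analytic} and Picard's existence theorem give a holomorphic solution on $|u|\le8$. There $\|F\|\le C\sqrt D$ and $\|x(u)-y\|\le Ch\sqrt D$.

Put $\Delta_m=\max_{0\le i\le L}\|x_i^m-x(u_i)\|$, so that $\Delta_0\le Ch\sqrt D$. By \eqref{eq:picard},
\[
x_i^m-x(u_i)=h\sum_jw_{ij}\big(f_j^m-F(u_j)\big)+h\int_0^{u_i}\Big(\sum_j\ell_j(u)F(u_j)-F(u)\Big)\mathrm du.
\]
The last term has norm at most $Ch\sqrt D\,7^{-L}$ by Lemma~\ref{lem:cheb}(b). Suppose that $\mathcal G_m$ holds and that all $x_j^{m-1}$ lie within $\gamma/\sqrt D$ of $y$. The difference $f_j^m-F(u_j)$ has three parts.
\begin{itemize}
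\item Replacing $s$ by $s^\star$ in \eqref{eq:dither} changes $x_i^m$ by at most $2hE_m$, by Cauchy--Schwarz and Lemma~\ref{lem:cheb}(a).
\item With exact scores, \eqref{eq:dither} is the interpolant at $u=1/2$ of $u\mapsto s^\star_{1-2hu_j}(x_j^{m-1}+(2u-1)\rho G_m)$. By Lemmas~\ref{lem:cheb}(b) and~\ref{lem:analytic}, it is within $C\sqrt D\,7^{-L}$ of $s^\star_{1-2hu_j}(x_j^{m-1})$.
\item The latter vector is within $CD\Delta_{m-1}$ of $F(u_j)$, by Lemma~\ref{lem:analytic}.
\end{itemize}
Since $\sum_j|w_{ij}|\le\sqrt{2L}$ and $c_2$ is small, we obtain
\[
\Delta_m\le\tfrac17\Delta_{m-1}+2hE_m+Ch\sqrt{DL}\,7^{-L}.
\]
By induction, $\Delta_m\le Ch\sqrt D$ on $\mathcal G_m$. Therefore
\begin{equation}\label{eq:centers}
\max_i\|x_i^m-y\|\le Ch\sqrt D\le\rho/L^{3/2}\qquad\text{on }\mathcal G_m,
\end{equation}
which also keeps the iterates in the region needed for the induction. Unrolling the recursion and using $hD\le1$ gives
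\begin{equation}\label{eq:endpoint}
\frac{\|x_0^L-\Phi(y)\|^2}{h}\lesssim\sum_{m=1}^L\frac{E_m^2}{D}+e^{-L}\qquad\text{on }\mathcal G_L.
\end{equation}

\paragraph{Step 2: bounding the score error at the evaluation points.} Fix $m,j,l$. Put $\sigma=(2u_l-1)\rho$ and $v=1-2hu_j$, and let $\psi=\min\{\|s_v-s_v^\star\|^2/D,1\}$.

Condition on $y,G_1,\dots,G_{m-1}$, and suppose $\mathcal G_{m-1}$ holds. By \eqref{eq:centers} and $|\sigma|\ge\rho/L$, the vector $b=(x_j^{m-1}-y)/\sigma$ has norm at most $L^{-1/2}$. At the point $x_j^{m-1}+\sigma G_m$, the log density ratio of $\mathcal N(x_j^{m-1},\sigma^2I_d)$ to $\mathcal N(y,\sigma^2I_d)$ equals $\langle b,G_m\rangle+\|b\|^2/2$. This exceeds $2$ with probability at most $e^{-L}$. Since $y+\sigma G_m\sim q_{1+\sigma^2}$, averaging gives
\[
\E\big[\ind_{\mathcal G_{m-1}}\psi(x_j^{m-1}+\sigma G_m)\big]\le e^2\,\E_{q_{1+\sigma^2}}\psi+e^{-L}.
\]

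Next write $(1+\sigma^2)/v=1+\vartheta$, where $0\le\vartheta\le1/D$. At $\sqrt{1+\sigma^2}\,W$, the density ratio of $\mathcal N(0,(1+\sigma^2)I_d)$ to $\mathcal N(0,vI_d)$ is at most $e^{\vartheta\|W\|^2/2}$. This is at most $e^2$ when $\|W\|^2\le4D$. Hence $\E_{q_{1+\sigma^2}}\psi\le e^2\E_{q_v}\psi+e^{-L}$, and so
\begin{equation}\label{eq:transfer}
\E\big[\ind_{\mathcal G_{m-1}}\psi(x_j^{m-1}+\sigma G_m)\big]\lesssim e(v)^2/D+e^{-L}.
\end{equation}

\paragraph{Step 3: the error of one stage.} If the stage is not good, then either a condition in \eqref{eq:typical} fails, or there is an $m$ for which $\mathcal G_{m-1}$ holds and $E_m^2>D$. Together with \eqref{eq:endpoint} and \eqref{eq:transfer}, this yields
\begin{align}
\E\Big[\ind_{\mathcal G_L}\frac{\|x_0^L-\Phi(y)\|^2}{2h}\Big]+\Prob(\mathcal G_L^{\mathrm c})
&\lesssim\sum_{m=1}^L\E\big[\ind_{\mathcal G_{m-1}}\min\{E_m^2/D,1\}\big]+Le^{-L}\notag\\
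&\lesssim\sum_{t\text{ in the stage}}\Big(\frac{e(v_t)^2}{D}+e^{-L}\Big).\label{eq:stage}
\end{align}

\paragraph{Step 4: combining the stages.} Consider three chains started from $q_{\nu_N}$. Each records the stage inputs, the vectors $G_m$ of every stage, and the output. They differ only in the mean of the Gaussian step \eqref{eq:renoise}.
\begin{itemize}
\item The ideal chain $P^{\mathrm{id}}$ uses the exact flow. Its stage inputs have laws $q_{\nu_n}$, and its output has law $q_\delta$.
\item The real chain $P^{\mathrm{re}}$ uses $x_0^L$.
\item The hybrid chain $P^{\mathrm{hy}}$ uses $x_0^L$ in good stages and the exact flow in the others.
\end{itemize}
Let $\mathcal B$ be the event that some stage is not good. The chain rule for KL divergence and \eqref{eq:stage} give
\[
\KL(P^{\mathrm{id}}\,\|\,P^{\mathrm{hy}})+P^{\mathrm{id}}(\mathcal B)\lesssim R\coloneqq\frac1D\sum_{t=1}^Te(v_t)^2+Te^{-L}.
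\]
By \eqref{eq:hel}, it follows that $P^{\mathrm{hy}}(\mathcal B)\lesssim R$. The measures $P^{\mathrm{hy}}$ and $P^{\mathrm{re}}$ agree outside $\mathcal B$, so $\Hel^2(P^{\mathrm{hy}},P^{\mathrm{re}})\le2P^{\mathrm{hy}}(\mathcal B)\lesssim R$.

For the initialization, convexity gives $\KL(q_{\nu_N}\,\|\,\mathcal N(0,\nu_NI_d))\le d/(2\nu_N)\le de^{-L}/\delta$. The triangle inequality now shows that
\[
\Hel(q_\delta,p_Y)\lesssim\sqrt R+\sqrt{de^{-L}/\delta}.
\]
Since $T=NL^3\lesssim DL^6$, the claimed bound follows when $C_0$ is large.

It remains to check Assumption~\ref{as:nondeg}. Any two evaluations differ in their level or in the coefficient of some $G_m$. Order each sweep so that $j=1$ comes first. Then evaluation $(m,j,l)$ is first used with weight $h\nu w_{1j}\omega_l$ if $m<L$, and with weight $h\nu w_{0j}\omega_l$ if $m=L$. The levels involved are at most $\nu$, so Lemma~\ref{lem:cheb}(c) allows $B\lesssim L^4/h\lesssim DL^6$. \qed

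\subsection{Proof of Lemma~\ref{lem:analytic}}\label{sec:analytic}

Work in the stated region with $2\gamma$ in place of $\gamma$, and put $\xi=z+\lambda G$. The Gaussian convolution formula gives the holomorphic extension
\[
\frac{q_{1+\tau}(y+\xi)}{q_1(y)}=\E_y\,e^{\Xi},\qquad
\Xi=-\frac d2\log(1+\tau)-\frac{(W+\xi)^\top(W+\xi)}{2(1+\tau)}+\frac{\|W\|^2}2.
\]
Since $\|\xi\|\le6\gamma$, we have
\[
|\Xi|\lesssim|\tau|(d+\|W\|^2)+|W^\top\xi|+\|\xi\|^2\lesssim\gamma Q,\qquad
Q\coloneqq1+\frac{\|W\|^2}D+\frac{\langle W,G\rangle^2}{L\|W\|^2}.
\]
By \eqref{eq:typical}, Cauchy--Schwarz and Jensen's inequality, $\E_ye^{Q/8}\le e^{9/8}$. Hence $|\E_ye^\Xi-1|\le C\gamma\le1/2$ for small $\gamma$. Thus $\log\E_ye^\Xi$ is holomorphic and bounded by one. Its gradient in $z$ extends the score, and Cauchy's estimates give both bounds on the smaller region. \qed

\section{Analysis for the lower bound (proof of Theorem~\ref{thm:lower})}

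\subsection{Main steps of the proof}

\paragraph{Preparation.} Put $k=\lfloor(d-1)/r\rfloor$. When $C_2$ is large, the conditions $\zeta\le1$ and $T\ge\sqrt d$ imply that $d$ exceeds any prescribed constant, and that $r\le d^{1/4}$, $k\ge d^{3/4}$ and $T\le d/C_2$. To lighten notation we index the sampler's evaluations by $1,\dots,T$. Only the upper bound on their number is used. For a large universal constant $C_3$, chosen before $C_2$, let
\[
\theta=d^{-r},\qquad\beta=C_3\sqrt{\frac{\log d}k},\qquad\mu=\frac{C_3\,r\log d}{\sqrt k}.
\]
The first lemma supplies one block of the construction.

\begin{lemma}\label{lem:code}
There are points $x_1,\dots,x_J\in\R^k$ and signs $\chi_1,\dots,\chi_J\in\{\pm1\}$ with the following properties. Let $I$ be uniform on $\{1,\dots,J\}$, let $V=x_I+\sqrt v\,W$ with an independent $W\sim\mathcal N(0,I_k)$, and let $g_v(y)=\E[\chi_I\mid V=y]$.
\begin{enumerate}
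\item[(a)] We have $\E\|x_I\|^2\le2k$ and $|\E\chi_I|\le1/2$.
\item[(b)] If $v\ge1+\beta$, then $\Prob(|g_v(V)|\ge1/2)\le d^{-2}$. If $v\le1-\beta$, then $\Prob(|g_v(V)|<1/2)\le d^{-2}$.
\item[(c)] For all $v>0$, we have $\E[g_v(V)^2\,\ind\{|g_v(V)|\le1-\theta\}]\le\mu$.
\end{enumerate}
\end{lemma}

The second lemma says that a linear sampler can be made to fail once it visits a rare set. Write $y=(y',\xi)\in\R^{d-1}\times\R$. For a target whose last coordinate is zero, we have $q_v=q_v'\otimes\mathcal N(0,v)$.

\begin{lemma}\label{lem:fragile}
Consider such a target, and let $\kappa\in[2e^{-d},1]$ and $\alpha>0$. Suppose there are estimates $\widetilde s_v$ on $\R^{d-1}$ and sets $\mathcal L_v\subset\R^{d-1}$, measurable jointly with $v$, such that for all $v>0$,
\begin{equation}\label{eq:cheap}
q_v'(\mathcal L_v)\le\kappa,\qquad v\,\E_{q_v'}\|\widetilde s_v-\nabla\log q_v'\|^2\le d^2\kappa.
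\end{equation}
Run \eqref{eq:linear} in $\R^{d-1}$ with $\widetilde s$, and call its points $Y_t'$. Suppose that, with probability at least $\alpha$, the coefficients satisfy the conditions of Assumption~\ref{as:nondeg} and $Y_t'\in\mathcal L_{v_t}$ for some $t\le T+1$. Then there are estimates on $\R^d$ with $\esc^2\le80d^3B^2\kappa$, and a set $\mathcal A\subset\R^d$, such that
\[
p_Y(\mathcal A)\ge\alpha/4,\qquad q_\delta(\mathcal A)\le2\kappa.
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{sec:code} and~\ref{sec:fragile}.

\paragraph{Step 1: placing the transition window.} There are at least $c/\beta$ disjoint intervals $[v_-,v_+]=[(1-\beta)v_*,(1+\beta)v_*]$ with $v_*\in[1/20,1/10]$. One of them contains $v_t$ for at most $CT\beta$ indices $t$ in expectation. Fix this interval.

Since $T\beta\ge1$, Markov's inequality gives a number $n\asymp T\beta$ for which the following holds with probability at least $1/2$: the coefficients satisfy the conditions of Assumption~\ref{as:nondeg}, and at most $n-1$ indices $t$ have $v_t\in[v_-,v_+]$. Call such realizations of the levels and coefficients \emph{admissible}.

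Multiply the points of Lemma~\ref{lem:code} by $\sqrt{v_*}$, and redefine $g_v$ accordingly. Part (b) then holds with thresholds $v_\pm$, and part (c) is unchanged. Partition $\R^k$ into undecided, transitional and decided points:
\[
\mathcal U_v=\{|g_v|<1/2\},\qquad\mathcal T_v=\{1/2\le|g_v|\le1-\theta\},\qquad\mathcal D_v=\{|g_v|>1-\theta\}.
\]
Let $\mathcal O_v$ equal $\mathcal U_v^{\mathrm c}$ for $v>v_+$, equal $\mathcal U_v$ for $v<v_-$, and be empty otherwise. At every level $v$, the noisy block lies in $\mathcal O_v$ with probability at most $d^{-2}$, and in $\mathcal T_v$ with probability at most $4\mu$.

\paragraph{Step 2: constructing three instances.} In each instance, $X_0$ consists of $r$ rescaled codewords with indices $I_1,\dots,I_r$, followed by zeros. In instance $0$ the indices are independent and uniform. In instances $\pm$ their probability is proportional to $1\pm\prod_j\chi_{I_j}$. Writing $y^{(j)}$ for the $j$-th block, we have
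\begin{equation}\label{eq:ratio}
q_v^\pm(y)=q_v^0(y)\,\frac{1\pm\Pi_v(y)}{Z_\pm},\qquad\Pi_v(y)=\prod_{j=1}^rg_v(y^{(j)}),\qquad Z_\pm=1\pm(\E\chi_I)^r\ge\frac12.
\end{equation}
All three targets have second moment at most $4\cdot r\cdot2k/10\le d$. The sets below restrict only the $r$ blocks. We suppress the last coordinate, which is handled by Lemma~\ref{lem:fragile}.

In instance $0$, let $\widetilde s$ be the exact score $s^0$, and let $\mathcal L_v^0=\mathcal O_v^r$. Then \eqref{eq:cheap} holds with $\kappa_0=d^{-2r}$.

In instances $\pm$, let $\widetilde s_v$ equal $s_v^0$ on $\mathcal U_v^r$ and the exact score elsewhere. Set
\[
\mathcal L_v^\pm=\mathcal T_v^r\cup\{y\in\mathcal D_v^r:\pm\Pi_v(y)<0\},\qquad\kappa_\pm=5(4\mu)^r.
\]
On the second set, $1\pm\Pi_v\le r\theta$. Hence \eqref{eq:ratio} gives $q_v^\pm(\mathcal L_v^\pm)\le4(4\mu)^r+2r\theta\le\kappa_\pm$.

For the score error, $\nabla g_v(y)$ is $v^{-1}$ times the posterior covariance of the sign and the codeword. By Cauchy--Schwarz, $\E\|\nabla g_v(V)\|^2\le k/v$. On $\mathcal U_v^r$ we have $1\pm\Pi_v\ge1/2$. Independence of the blocks under $q_v^0$ and Lemma~\ref{lem:code}(c) therefore give
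\[
v\,\E_{q_v^\pm}\|\widetilde s_v-\nabla\log q_v^\pm\|^2
=\frac v{Z_\pm}\,\E_{q_v^0}\Big[\ind_{\mathcal U_v^r}\frac{\|\nabla\Pi_v\|^2}{1\pm\Pi_v}\Big]
\le4rk\mu^{r-1}\le d^2\kappa_\pm.
\]
Thus \eqref{eq:cheap} holds in these instances too.

\paragraph{Step 3: forcing a visit to a rare set.} Fix admissible levels and coefficients, and run the sampler with $s^0$. The coefficients are scalars and $s^0$ acts on each block separately in the same way. Hence the $r$ block trajectories $(Y_t^{(j)})_{t\le T+1}$ are independent and identically distributed.

Let $\tau$ be the first $t$ with $Y_t^{(1)}\notin\mathcal U_{v_t}$, or $\infty$ if there is none. Let $t_*$ be the first $t$ with $v_t<v_-$. It exists because $v_{T+1}=\delta<v_-$. The set
\[
\mathcal W=\{t<t_*:v_t\le v_+\}\cup\{t_*\}
\]
has at most $n$ elements. There are two cases.
\begin{itemize}
\item Suppose $\Prob(\tau\notin\mathcal W)\ge1/2$. If $\tau\notin\mathcal W$, then either $\tau<t_*$ and $v_\tau>v_+$, or $\tau>t_*$. In both cases $Y_t^{(1)}\in\mathcal O_{v_t}$ for some $t$. Hence some fixed $t$ has $\Prob(Y_t^{(1)}\in\mathcal O_{v_t})\ge1/(4T)$. By independence, $Y_t\in\mathcal L_{v_t}^0$ with probability at least $(4T)^{-r}$.

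\item Suppose $\Prob(\tau\in\mathcal W)>1/2$. Then there are a fixed $t\in\mathcal W$ and a set $\mathcal S\in\{\mathcal T_{v_t},\mathcal D_{v_t}\}$ with $\Prob(\tau=t,\,Y_t^{(1)}\in\mathcal S)\ge1/(4n)$. By independence, with probability at least $(4n)^{-r}$,
\[
Y_i\in\mathcal U_{v_i}^r\ \text{ for all }i<t,\qquad Y_t\in\mathcal S^r\subset\mathcal L_{v_t}^+\cup\mathcal L_{v_t}^-.
\]
On this event, the estimates of both instances $\pm$ agree with $s^0$ at all evaluations before $t$. With the same Gaussian vectors, their runs therefore produce the same $Y_t$. So one of these two instances visits its own rare set with probability at least $(4n)^{-r}/2$.
\end{itemize}
Each admissible realization thus selects one of three instances, and some instance is selected with probability at least $1/6$. Fix that instance. The hitting hypothesis of Lemma~\ref{lem:fragile} holds for it, with
\[
(\alpha,\kappa)=\Big(\frac{(4T)^{-r}}{12},\ d^{-2r}\Big)\qquad\text{or}\qquad(\alpha,\kappa)=\Big(\frac{(4n)^{-r}}{12},\ 5(4\mu)^r\Big).
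\]

\paragraph{Step 4: comparing the failure probability with the score error.} From the definitions, $n\le T$, $n\lesssim T\sqrt{r\log d/d}$ and $\mu n\lesssim r^2T\log^{3/2}d/d$. For large $C_2$, both pairs $(\alpha,\kappa)$ therefore satisfy
\[
\alpha\ge16d^{-r},\qquad2e^{-d}\le\kappa\le\zeta^r\alpha/32,\qquad\kappa\le(\zeta^2\sqrt d)^r\alpha^2.
\]
Apply Lemma~\ref{lem:fragile}. By \eqref{eq:hel},
\[
\TV(q_\delta,p_Y)\ge\frac\alpha4-2\kappa\ge\frac\alpha8\ge d^{-r},\qquad
\Hel(q_\delta,p_Y)\ge\sqrt{\alpha/4}-\sqrt{2\kappa}\ge\frac{\sqrt\alpha}4.
\]
Consequently,
\[
\esc^2\le80d^3B^2\kappa\le Cd^3B^2\min\big\{\zeta^r\Hel^2,\ (\zeta^2\sqrt d)^r\TV^2\big\}.
\]
Since $d\ge C$, this proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:code}}\label{sec:code}

Take $J=\lceil2^{k/2}\rceil$. Draw the points from $\mathcal N(0,I_k)$ and the signs uniformly, all independently. Property (a) holds with probability $1-o(1)$. For (b) and (c), we first average over the code, and write $\overline\E$ for this joint expectation. By symmetry we may then take $I=1$.

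Let $\varphi_v$ be the density of $\mathcal N(0,vI_k)$, and put
\[
\lambda_i=\log\frac{\varphi_v(V-x_i)}{\varphi_{1+v}(V)},\qquad S=\sum_{i\ge2}e^{\lambda_i},\qquad P_i=\frac{e^{\lambda_i}}{\sum_je^{\lambda_j}}.
\]
Then $g\coloneqq g_v(V)=P_1\chi_1+(1-P_1)g'$, where $|g'|\le1$ and $(P_1,g')$ is independent of $\chi_1$. Define the concave function $\psi(t)=\min\{1,(1-|t|)/\theta\}$ on $[-1,1]$. Since $|g|\ge2P_1-1$,
\begin{equation}\label{eq:psi}
\psi(g)\le\min\{1,\,2(1-P_1)/\theta\}.
\end{equation}

\paragraph{Outside the window.} We have
\[
\lambda_1=\frac k2\log\Big(1+\frac1v\Big)+\frac12\Big(\frac{\|V\|^2}{1+v}-\|W\|^2\Big).
\]
Both terms in the last bracket have the $\chi^2_k$ law. For large $C_3$, chi-square concentration gives the following, each with probability at least $1-d^{-4}$:
\[
\lambda_1\le\log J-k\beta/8\quad\text{at }v=1+\beta,\qquad\lambda_1\ge\log J+k\beta/8\quad\text{at }v=1-\beta.
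\]

At $v=1+\beta$, we have $\overline\E g^2=\overline\E[\chi_1g]=\overline\E P_1$. We use the standard strong converse argument. For any threshold $\lambda$ and any fixed code,
\[
\E[P_I\ind\{\lambda_I\le\lambda\}]=\frac1J\sum_i\int\varphi_{1+v}\,e^{\lambda_i}P_i\ind\{\lambda_i\le\lambda\}\le\frac{e^\lambda}J.
\]
Hence $\overline\E g^2\le d^{-4}+e^{-k\beta/8}\le2d^{-4}$.

At $v=1-\beta$, use $1-P_1\le Se^{-\lambda_1}$ and $\overline\E[S\mid V,x_1]=J-1$. With \eqref{eq:psi}, these give $\overline\E\psi(g)\le d^{-4}+2e^{-k\beta/8}/\theta\le2d^{-4}$. The last step holds because $k\beta\ge d^{3/8}$ and $\log(1/\theta)\le d^{1/4}\log d$.

By Markov's inequality, with probability $1-o(1)$ the code satisfies $\E g^2\le d^{-3}$ at $v=1+\beta$ and $\E\psi(g)\le d^{-3}$ at $v=1-\beta$. Adding noise replaces $g$ by a conditional expectation of itself. By Jensen's inequality, $\E g^2$ is therefore nonincreasing in $v$ and $\E\psi(g)$ is nondecreasing. Since $\psi(t)=1$ for $|t|\le1-\theta$, this proves (b), and also proves (c) for $|v-1|\ge\beta$.

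\paragraph{Inside the window.} It suffices to bound $\Lambda(v)=\E[g^2\psi(g)]$, which equals $\E[\chi_I\,g\psi(g)]$. The function $t\psi(t)$ is $(2/\theta)$-Lipschitz. Averaging $\chi_1g\psi(g)$ over $\chi_1$ thus gives at most $2P_1/\theta$ in absolute value. Combining this with \eqref{eq:psi} yields
\[
\overline\E\Lambda(v)\le\overline\E\min\Big\{1,\ \frac2\theta\min\{P_1,1-P_1\}\Big\}\le\overline\E\min\Big\{1,\ \frac2\theta e^{-|\lambda_1-\log S|}\Big\}.
\]
Given $V,x_2,\dots,x_J$, the sum $S$ is fixed and $V-x_1$ is Gaussian with covariance $\frac v{1+v}I_k$. So $-2(1+v)\lambda_1$ is a constant plus a noncentral chi-square variable with $k$ degrees of freedom. That variable has an independent $\chi^2_{k-1}$ summand, so the conditional density of $\lambda_1$ is at most $C/\sqrt k$. Integrating over $\lambda_1$ gives
\[
\overline\E\Lambda(v)\lesssim\frac{\log(2/\theta)}{\sqrt k}\lesssim\frac{r\log d}{\sqrt k}.
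\]

To obtain one code for all $v$, write $\Lambda(v)=\int f_v\,F(m_v/f_v)$, where
\[
F(t)=t^2\psi(t),\qquad f_v=\frac1J\sum_i\varphi_v(\cdot-x_i),\qquad m_v=\frac1J\sum_i\chi_i\varphi_v(\cdot-x_i).
\]
The map $(m,f)\mapsto fF(m/f)$ is $(C/\theta)$-Lipschitz on the cone $|m|\le f$. Hence changing one pair $(x_i,\chi_i)$ changes $\Lambda(v)$ by at most $C/(\theta J)$, and $\Lambda$ is $(Ck/\theta)$-Lipschitz on $[1-\beta,1+\beta]$.

By McDiarmid's inequality, $\Lambda(v)$ exceeds its mean by $1/d$ with probability at most $\exp(-c\theta^2J/d^2)$. Since $J\ge2^{d^{3/4}/2}$, a union bound over a grid of spacing $\theta/d^2$ shows that, with probability $1-o(1)$, we have $\Lambda(v)\le\mu$ throughout the window. A code with all three properties therefore exists. \qed

\subsection{Proof of Lemma~\ref{lem:fragile}}\label{sec:fragile}

Let $M=6d^{3/2}B$, and define
\[
\mathcal A_v=\big\{(y',\xi):y'\in\mathcal L_v\ \text{ or }\ |\xi|>\sqrt{2dv}\big\}.
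\]
Then $q_v(\mathcal A_v)\le\kappa+2e^{-d}\le2\kappa$. We take $\mathcal A=\mathcal A_\delta$. For a measurable function $\Psi(v,\xi)$ with values in $[0,1]$, define
\[
s_v(y)=\Big(\widetilde s_v(y'),\ -\frac\xi v+\frac{\Psi(v,\xi)}{\sqrt v}\big(M\ind\{y\in\mathcal A_v\}+\sqrt\kappa\,\ind\{y\notin\mathcal A_v\}\big)\Big).
\]
For every $\Psi$, we have $e(v)^2\le d^2\kappa+2M^2\kappa+\kappa\le80d^3B^2\kappa$. The first $d-1$ coordinates of the run are the points $Y_t'$, and do not depend on $\Psi$. It remains to choose $\Psi$.

\paragraph{An idealized run.} Suppose first that evaluation $i$ uses a fresh uniform variable $\Psi_i\in[0,1]$ in place of $\Psi(v_i,\xi_i)$. Condition on the Gaussian vectors and on coefficients satisfying Assumption~\ref{as:nondeg}.

Fix $i$, put $t=t(i)$, and condition also on all $\Psi_j$ with $j\ne i$. Since $t$ is the first use of evaluation $i$, the points $Y_1,\dots,Y_{t-1}$ do not depend on $\Psi_i$. If $Y_i\in\mathcal A_{v_i}$, then $\xi_t/\sqrt{v_t}$ is an affine function of $\Psi_i$ whose slope has magnitude at least $M/B$. Therefore
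\[
\Prob\big(Y_i\in\mathcal A_{v_i},\ Y_{t(i)}\notin\mathcal A_{v_{t(i)}}\big)\le\frac{2\sqrt{2d}\,B}M\le\frac1{2d}.
\]
As $T\le d$, with conditional probability at least $1/2$ none of these events occurs. In that case a visit to $\mathcal L_{v_i}$ propagates along $i<t(i)<t(t(i))<\cdots$ until it reaches $T+1$. The idealized output thus lies in $\mathcal A$, with nondegenerate coefficients, with probability at least $\alpha/2$.

\paragraph{Fixing one score function.} For nondegenerate coefficients, the pairs $(v_t,\xi_t)$ with $t\le T$ are almost surely distinct in the idealized run. To see this, suppose $t\ne t'$ and $v_t=v_{t'}$. If there is a largest $i$ with $b_{t,i}\ne b_{t',i}$, then $\xi_t-\xi_{t'}$ is a nonconstant affine function of $\Psi_i$, given the Gaussian vectors and $\Psi_1,\dots,\Psi_{i-1}$. If there is no such $i$, then $\xi_t-\xi_{t'}$ is a nondegenerate Gaussian variable.

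Now let $\Psi$ be constant on the cells of a square grid in the $(v,\xi)$-plane, with independent uniform values on the cells. The resulting run can be coupled with the idealized run until two evaluations fall in the same cell. For a fine enough grid, the probability that this happens and the coefficients are nondegenerate is at most $\alpha/4$. Averaged over $\Psi$, the output therefore lies in $\mathcal A$ with probability at least $\alpha/4$. Some realization of $\Psi$ attains this bound. \qed

\end{document}
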